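# DeCAF: Deadlines, Censoring and Age in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server can keep its information about the clients fresh by cancelling slow computations and restarting them. Liyanaarachchi, Thilakarathna and Ulukus studied such deadlines for $N$ clients with $\mathrm{Exp}(\lambda)$ latencies, and concluded that a lower average client age gives faster convergence. Their analysis treats the latency of a computation as unrelated to its mini-batch. We determine what is achievable when the two may be dependent. ***In the worst case, pushing the average age below $2/\lambda$ necessarily slows convergence, and we find the exact trade-off.*** For $\mu$-strongly convex losses and gradient variance $\sigma^2$, the minimax squared error at time $\tau$, over all protocols with average age at most $A$, is asymptotic to
$$\frac{\sigma^2}{\mu^2N\lambda\tau}\,\max\Big\{1,\frac1{\lambda A-1}\Big\}.$$
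For protocols that run in synchronous rounds, the last factor becomes $(1+o(1))\max\{\ln N,\ \ln^2N/(2(\lambda A-1))\}$ as $N\to\infty$. We also find both frontiers under every higher moment bound on the noise. Without an age constraint, we find the synchronous finite-variance constant for every $N$. The optimal rule abandons stragglers only in rounds that have been unusually fast.

## 1 Introduction

In federated learning (FL), a parameter server (PS) trains a model from gradients computed by clients on their own data [2]. Since some computations are slow, the PS often imposes a reporting deadline and discards unfinished work. Deadlines also improve timeliness, as measured by the age of information [3].

The CAFe framework of Liyanaarachchi, Thilakarathna and Ulukus [1] connects timeliness to learning. Every client has an $\mathrm{Exp}(\lambda)$ latency, a round lasts for time $T$, and the model is updated if at least $M$ clients report. For smooth, strongly convex losses, [1] bounds the optimality gap after $t$ rounds by $O(\mathbb E[\Delta_k]/(Tt))$, where $\mathbb E[\Delta_k]$ is the average age of a client. It then uses age as the performance criterion for choosing $M$ and $T$.

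The assumptions listed in [1] require each stochastic gradient to be unbiased. The proof needs it to remain unbiased given the set of clients that met the deadline. This holds if latency is independent of the mini-batch. It can fail when, for example, long sequences take longer to process [15]. A deadline then censors part of the data.

We ask how far the guarantee of [1] can be extended without this independence, allowing any deadline policy and any aggregation rule. Our contributions are as follows.

- We show that bounded deadlines leave an error floor, expressed through the resource wastage metric of [1] (Proposition 1).
- We determine the minimax error, including its leading constant, for every age budget, every $N$ and every moment bound of order at least two (Theorem 1). On the hardest instances for small budgets, the Fisher information available to the PS is proportional to the excess of the average age over $1/\lambda$.
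- We determine the corresponding frontier for synchronous rounds as $N\to\infty$ (Theorem 2). With finite variance, no adaptive quorum or deadline improves on the $\ln N$ cost of waiting for every client by a constant factor.
- We solve the synchronous finite-variance problem exactly for each $N$ when age is unconstrained (Theorem 3).

The table gives the error in units of $\sigma^2/(\mu^2N\lambda\tau)$, with the age budget $A>1$ in units of $1/\lambda$.

| Protocols | Finite variance | Bounded noise |
|---|---|---|
| All, any $N$ | $\max\{1,\frac1{A-1}\}$ | $\frac{\pi}{4(A-1)}$ for $A\le\frac32$; $\ 1$ for $A\ge2$ |
| Synchronous, $N\to\infty$ | $\sim\max\{\ln N,\frac{\ln^2N}{2(A-1)}\}$ | $\frac{2\pi}{A-1}$ for $A\le2$; $\ 4$ for $A\ge3$ |

## 2 Related Work

With exponential service, sending updates back to back gives age $2/\lambda$, and frequent preemption approaches $1/\lambda$ [3, 4]. Age has been studied under quorums and deadlines in multicast networks [6, 7] and in FL [1, 5]. Arafa and Yates [8] point out that preemption is biased against long updates. Bastopcu and Ulukus [9] trade age against a distortion that is a prescribed function of processing time. Here the loss of accuracy is derived as a minimax limit.

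The wall-clock performance of distributed SGD is analyzed in [10, 11]. MindFlayer SGD [12] cancels slow computations. Begunov and Tyurin [13] show that synchronous methods are often within a logarithmic factor of optimal. These analyses take computation times to be independent of the samples.

Data-dependent delays are considered in [14], and most closely by Dahan, Reshef, Goldstein and Levy [15]. For bounded gradients, they recover the order of the data-independent leading term with an asynchronous method that does not cancel computations. In our model, never cancelling corresponds to age $2/\lambda$. To our knowledge, earlier work gives neither the frontier below this age nor the synchronous constants.

Our tools are classical. Glynn and Heidelberger [16] studied the bias caused by time limits in parallel simulation. Our upper bounds combine stratified sampling [18], randomized truncation as in Rhee and Glynn [17], and batches collected at a frozen model as in [11]. Our lower bounds use the van Trees inequality [19]. Lemma 1 is a balance equation of the kind used in [20], and the stopping problem in Theorem 3 has the form of a Gittins index [21].

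## 3 System Model

We choose the time unit so that $\lambda=1$. To restore it, replace $A$ by $\lambda A$ and $\tau$ by $\lambda\tau$. Throughout, $X\sim\mathrm{Exp}(1)$ and $\|Y\|_a=(\mathbb E|Y|^a)^{1/a}$, also for $a<1$.

The PS minimizes $F=\frac1N\sum_{k=1}^NF_k$. Fix $0<\mu\le L$, $D>0$, $\sigma>0$ and $\nu\in[2,\infty]$. An *instance* satisfies the following two assumptions.

**Assumption 1.** Each $F_k$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$. The minimizer $w^*$ of $F$ satisfies $|w^*|\le D$.

**Assumption 2.** A *job* of client $k$ at model $w$ is a pair $(X,g)$ of a latency and a gradient, drawn afresh from a law that depends only on $k$ and $w$. This law satisfies
$$X\sim\mathrm{Exp}(1),\qquad \mathbb Eg=\nabla F_k(w),\qquad \|g-\nabla F_k(w)\|_\nu\le\sigma .$$

The dependence between $X$ and $g$ is arbitrary, and so is the heterogeneity of the $F_k$. The case $\nu=2$ is the bounded variance assumption of [1], and $\nu=\infty$ means bounded noise. We set
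$$\beta=\frac{\nu}{2\nu-2}\in[\tfrac12,1],\qquad r=\frac{\beta}{1-\beta}\in[1,\infty].$$
Thus $r$ is the Hölder conjugate of $\nu/2$, and $1/\beta=1+1/r$.

A *protocol* starts a job at every client at time $0$. At any later time it may start a new job at any client and any model, which cancels that client's unfinished job. A job that runs for its full latency *reports* $(X,g)$. Decisions may be randomized and may use everything observed so far. Almost surely, only finitely many jobs are started. At time $\tau$ the PS outputs a model $\hat w$.

A protocol is *synchronous* if it always restarts all clients together, as in [1]. The periods between restarts are *rounds*, and their lengths may be chosen adaptively.

A running job reports at rate $1$ given the observations of the PS. Hence, for every nonnegative predictable process $Y$,
$$\mathbb E\sum_{t\le\tau:\ k\text{ reports at }t}Y(t)=\mathbb E\int_0^\tau Y(t)\,\mathbb 1\{k\text{ has a running job}\}\,dt. \tag{1}$$

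## 4 Age and Error Metrics

### 4.1 Average age

The age $\Delta_k(t)$ is the time since the start of the latest job of client $k$ that has reported, or $t$ if none has. Let $u_k(t)$ be the time since the start of its latest job, whether or not that job has reported. Define
$$\bar\Delta=\frac1{N\tau}\sum_k\mathbb E\int_0^\tau\Delta_k(t)\,dt,\qquad \bar u=\frac1{N\tau}\sum_k\mathbb E\int_0^\tau u_k(t)\,dt .$$
In [1], the age drops only at the end of a successful round. That age is at least ours, so all our lower bounds apply to it.

**Lemma 1.** *Every protocol satisfies*
$$\bar\Delta-1\le\bar u\le\bar\Delta-1+\sqrt{2\bar\Delta/\tau}.$$

**Proof:** The age grows at unit rate and falls by $\Delta_k-u_k$ at each report. When client $k$ has no running job, $\Delta_k=u_k$. Therefore (1) gives
$$\mathbb E\Delta_k(\tau)=\tau-\mathbb E\int_0^\tau(\Delta_k-u_k)\,dt .$$
Averaging over $k$ yields $\bar u=\bar\Delta-1+\frac1{N\tau}\sum_k\mathbb E\Delta_k(\tau)$. Since the age starts at zero and never grows faster than time, $\Delta_k(\tau)^2\le2\int_0^\tau\Delta_k\,dt$. Jensen's inequality completes the proof. ∎

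### 4.2 Minimax error

For $A>1$, consider the normalized error
$$\frac{\mu^2N\tau}{\sigma^2}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \mathbb E|\hat w-w^*|^2, \tag{2}$$
where the protocols must satisfy $\bar\Delta\le A$ on every instance. We write $C(A)$ for its limit as $\tau\to\infty$, which Theorem 1 shows to exist. For synchronous protocols, $\underline C_N(A)$ and $\overline C_N(A)$ denote the lower and upper limits. The optimality gap used in [1] lies between $\mu/2$ and $L/2$ times the squared error.

### 4.3 Bounded deadlines

**Proposition 1.** *Let $\nu=2$ and $p=1-e^{-T}$. If no job may run longer than $T$, then for every $\tau$ some instance has*
$$\mathbb E|\hat w-w^*|^2\ge\min\Big\{D^2,\ \frac{\sigma^2}{\mu^2}\cdot\frac{1-p}{p}\Big\}.$$

**Proof:** Call the right side $z^2$. Consider the two scalar instances
$$F_k(w)=\frac\mu2(w\mp z)^2,\qquad g=\mu w\mp\frac{\mu z}{1-p}\mathbb 1\{X>T\}.$$
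The gradients are unbiased, with variance $\mu^2z^2p/(1-p)\le\sigma^2$. Every reported gradient equals $\mu w$, so $\hat w$ has the same law on both instances. Finally, $(\hat w-z)^2+(\hat w+z)^2\ge2z^2$. ∎

**Remark 1.** The quantity $1-p$ is the fraction of client time that [1] counts as wasted when $M=1$. Proposition 1 shows that Theorem 3 of [1] needs an additional assumption, such as independence of $X$ and $g$.

## 5 Convergence Analysis

Two lemmas reduce the learning problem to a scheduling problem. Their proofs are in the appendices. Below, $\sum\phi(X)$ is the sum over all reports received by time $\tau$.

**Lemma 2.** *Let $\phi\ge0$ be bounded and measurable, with $\mathbb E\phi(X)>0$. Suppose that a class of protocols satisfies*
$$\mathbb E\sum\phi(X)\le(\Lambda+o(1))N\tau\qquad(\tau\to\infty),$$
*uniformly over protocols and instances. Then the lower limit of (2) over this class is at least $\|\phi(X)\|_\beta/\Lambda$.*

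For the upper bounds we use a *binned schedule*. This is a rule for starting jobs that ignores the gradients and has two properties.

1. It runs in i.i.d. cycles, either common to all clients or independent across clients. A cycle has a fixed number of jobs, and its length has positive mean and an exponentially bounded tail.
2. There is a finite partition of $(0,\infty)$ into intervals $I_j$, called bins. Which jobs of a cycle report is determined by the bins of the latencies in that cycle and the coins of the PS.

Let $p_j=\Pr(X\in I_j)$. Suppose that each client reports latencies in $I_j$ at long-run rate $n_jp_j$. The step function $n$ equal to $n_j$ on $I_j$ is the *profile* of the schedule.

**Lemma 3.** *For every binned schedule with positive profile $n$, there is a protocol following it such that*
$$\limsup_{\tau\to\infty}\ \frac{\mu^2N\tau}{\sigma^2}\sup_{\text{instances}}\mathbb E|\hat w-w^*|^2\le\|1/n(X)\|_r .$$

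We can now state the main result.

**Theorem 1.** *For every $N\ge1$, $\nu\in[2,\infty]$ and $1<A<\infty$,*
$$C(A)=\sup_{\gamma\ge0}\frac{\|\gamma+X\|_\beta}{\gamma+A-1}. \tag{3}$$

**Proof:** Denote the right side by $\Phi(A)$.

*Lower bound.* Take $\phi(s)=\min\{\gamma+s,U\}$. A report from client $k$ at time $t$ has latency $u_k(t-)$. By (1) and Lemma 1,
$$\mathbb E\sum\phi(X)\le N\tau(\gamma+\bar u)\le N\tau\big(\gamma+A-1+\sqrt{2A/\tau}\big).$$
Apply Lemma 2, let $U\to\infty$, and take the supremum over $\gamma$.

*The optimal profile.* We construct a positive nonincreasing function $n^*$ with
$$\mathbb En^*(X)\le1,\qquad \mathbb E[Xn^*(X)]\le A-1,\qquad \|1/n^*(X)\|_r\le\Phi(A). \tag{4}$$
For $A\ge2$, take $n^*=1$. Letting $\gamma\to\infty$ in (3) shows that $\Phi(A)\ge1$.

For $A<2$, define
$$\psi(\gamma)=\frac{\mathbb E[X(\gamma+X)^{\beta-1}]}{\mathbb E[(\gamma+X)^{\beta-1}]}.$$
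This function is continuous, with $\psi(0)=\beta$ and $\psi(\gamma)\to1$ as $\gamma\to\infty$. Choose $\gamma=0$ if $A-1\le\beta$. Otherwise choose $\gamma$ with $\psi(\gamma)=A-1$. Set
$$n^*(s)=\frac{\gamma+A-1}{\mathbb E(\gamma+X)^\beta}\,(\gamma+s)^{\beta-1}.$$
Then $\mathbb E[(\gamma+X)n^*(X)]=\gamma+A-1$ and $\mathbb E[Xn^*(X)]=\psi(\gamma)\mathbb En^*(X)$. For either choice of $\gamma$, these identities give the first two conditions in (4). Using $r(1-\beta)=\beta$, or the fact that $n^*$ is constant when $\beta=1$, we get the third:
$$\|1/n^*(X)\|_r=\frac{\|\gamma+X\|_\beta}{\gamma+A-1}. \tag{5}$$

*Discretization.* For an integer $\ell\ge1$, put $n_\ell(s)=n^*(\min\{\lceil\ell s\rceil/\ell,\ \ell\})$. We have $n^*(s+1)\le n_\ell(s)\le n^*(\min\{s,1\})$. By dominated convergence, the three quantities in (4) for $n_\ell$ tend to those for $n^*$.

Fix a factor slightly below $1$, multiply $n_\ell$ by it, and take $\ell$ large. The first two inequalities in (4) become strict. Now add a constant on a short interval $(0,h]$ to bring the mean up to $1$. This increases the second quantity by at most $h$ and does not increase the third. Hence, for every $\epsilon>0$, there is a positive nonincreasing function $n$ with finitely many steps such that
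$$\mathbb En(X)=1,\qquad \mathbb E[Xn(X)]<A-1,\qquad \|1/n(X)\|_r\le\Phi(A)+\epsilon. \tag{6}$$

*The schedule.* Give each job an independent deadline $T\in(0,\infty]$ with $\Pr(T\ge s)=n(s)/n(0+)$. Restart the client after time $\min\{X,T\}$. Since $T$ takes finitely many values, this schedule is binned. Moreover,
$$\mathbb E\min\{X,T\}=\frac1{n(0+)},\qquad \tfrac12\mathbb E\big[\min\{X,T\}^2\big]=\frac{\mathbb E[Xn(X)]}{n(0+)}.$$
By the renewal-reward theorem, the profile is $n$ and $\bar u\to\mathbb E[Xn(X)]<A-1$. Lemma 1 gives $\bar\Delta\le A$ for large $\tau$. Lemma 3 gives the upper bound $\Phi(A)+\epsilon$. ∎

**Corollary 1.** *We have $C(A)=1$ if $A\ge2$, and $C(A)>1$ otherwise. For $1<A\le1+\beta$,*
$$(A-1)\,C(A)=\|X\|_\beta .$$
*This product equals $1$ for finite variance and $\pi/4$ for bounded noise.*

**Proof:** The values are those of the profiles constructed above; see (5). Strictness for $A<2$ follows from (3), because $\|\gamma+X\|_\beta-\gamma\to1$ as $\gamma\to\infty$. ∎

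**Remark 2.** If $g$ is independent of $X$, every report is unbiased. Appendix B with a single bin then gives the constant $T/(1-e^{-T})$ for rounds of fixed length $T$. As $T\to0$, this constant and the age both decrease to $1$, in agreement with [1]. Under dependence, the constant diverges as the age approaches $1$.

## 6 Optimal Synchronous Schemes

In a given round, let $m_s$ be the number of clients whose latency exceeds $s$, and let $W$ be the largest latency. Write $H_N=\sum_{i\le N}1/i$, so that $\mathbb EW=H_N$ and $\mathbb EW^2<H_N^2+2$. Both proofs in this section use the martingale
$$Z_s=e^sm_s .$$

### 6.1 The frontier for many clients

**Theorem 2.** *Let $N\to\infty$.*

*(a) If $\nu=2$, then $\underline C_N(A)$ and $\overline C_N(A)$ both equal*
$$(1+o(1))\max\Big\{\ln N,\ \frac{\ln^2N}{2(A-1)}\Big\},$$
*uniformly in $A\in(1,\infty]$.*

*(b) If $\nu>2$, $1<A<\infty$ and $\omega=1-\beta$, then both tend to*
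$$\omega^{-1/\beta}\,C\big(1+\omega(A-1)\big).$$

**Proof:** *Lower bounds.* The PS could restart repeatedly in search of a round with unusually many slow jobs. We first show that this gains little.

Put $\delta=1/\ln N$ and $U=\ln N-8\ln\ln N$. For $j\in\{0,1\}$, let $\phi_j(s)=s^je^s\mathbb 1\{s\le U\}$. Condition on the history at the start of a round, and let $T$ be its length, truncated at the horizon. By (1), the round contributes
$$\mathbb E\int_0^{\min\{T,U\}}s^jZ_s\,ds$$
to $\mathbb E\sum\phi_j(X)$.

For $s\le\delta$, we have $Z_s\le e^\delta N$. For $s>\delta$, condition also on the history at elapsed time $\delta$, on the event $T>\delta$. Then $m_s$ is stochastically dominated by a $\mathrm{Binomial}(N,e^{\delta-s})$ variable. Its variance bound shows that the conditional mean of $(Z_s-e^\delta N)_+$ is at most $\sqrt{Ne^{s+\delta}}$. The contribution of the round is therefore at most
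$$e^\delta N\,\frac{\mathbb ET^{j+1}}{j+1}+2U^j\sqrt{Ne^{U+\delta}}\,\Pr(T>\delta)\ \le\ \Big(1+O\Big(\frac1{\ln N}\Big)\Big)N\,\frac{\mathbb ET^{j+1}}{j+1}.$$
Here we used $\Pr(T>\delta)\le\mathbb ET^{j+1}/\delta^{j+1}$ and $\sqrt{Ne^U}=N/\ln^4N$.

Summed over rounds, $\sum T=\tau$ and $\mathbb E\sum T^2/2=\tau\bar u$. By Lemma 1, we may apply Lemma 2 with $\Lambda=1+o(1)$ for $\phi_0$, and with $\Lambda=(1+o(1))(A-1)$ for $\phi_1$. These $o(1)$ terms depend only on $N$. Since $\|\phi_0(X)\|_1=U$ and $\|\phi_1(X)\|_1=U^2/2$, the lower bound in (a) follows.

For (b), use $\phi=\gamma\phi_0+\phi_1$. As $N\to\infty$, the resulting bound tends to
$$\frac{\big(\int_0^\infty(\gamma+s)^\beta e^{-\omega s}ds\big)^{1/\beta}}{\gamma+A-1}=\omega^{-1/\beta}\,\frac{\|\omega\gamma+X\|_\beta}{\omega\gamma+\omega(A-1)}.$$
Take the supremum over $\gamma$ and use (3).

*Upper bound in (a).* Choose $h\ge0$ so that
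$$H_N+h=\max\Big\{H_N,\ \frac{H_N^2+2}{2(A-1)}\Big\}. \tag{7}$$
A cycle consists of one round that waits for everyone, followed, if $h>0$, by $\ell$ rounds of length $h/\ell$. This schedule is binned, and its profile is at least $1/(H_N+h)$. For large $\ell$,
$$\lim_{\tau\to\infty}\bar u=\frac{\mathbb EW^2+h^2/\ell}{2(H_N+h)}<A-1 .$$
By Lemmas 1 and 3, (7) is an upper bound on $\overline C_N(A)$ for every $N$.

*Upper bound in (b).* Take $n$ as in (6) for the age budget $1+\omega(A-1)$. Define $\tilde n(s)=\omega e^{-\omega s}n(\omega s)$. A change of variables, with $r\omega=\beta$, gives
$$\int_0^\infty\tilde n(s)\,ds=1,\qquad\int_0^\infty s\,\tilde n(s)\,ds<A-1,\qquad\|1/\tilde n(X)\|_r=\omega^{-1/\beta}\|1/n(X)\|_r .$$
In each round, draw a common deadline with $\Pr(T\ge s)=\tilde n(s)/\tilde n(0+)$. Then $\Pr(T\ge s)/\mathbb ET=\tilde n(s)$ and $\mathbb ET^2/(2\mathbb ET)<A-1$.

To obtain a binned schedule, let the round last $T_\ell=\lceil\ell T\rceil/\ell$ if $T\le\ell$, and $T_\ell=\max\{T,W\}$ otherwise. Its profile is at least $\tilde n\cdot\mathbb ET/\mathbb ET_\ell$. As $\ell\to\infty$, $T_\ell\to T$ in mean square. Lemmas 1 and 3 finish the proof. ∎

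**Remark 3.** Part (a) also holds when ages drop only at the ends of rounds, as in [1] with $M=1$. A round of length $T$ that starts at age $\Delta$ then has additional area $\Delta\,(T-X)_+$ under the age curve. Take $h\ge\ln H_N$ and let $\ell\to\infty$. The additional area in the short rounds vanishes, and the long round starts at mean age at most $1+H_Ne^{-h}\le2$. It therefore suffices to add $\ln H_N$ to the first term in (7) and $4H_N$ to the numerator of the second.

### 6.2 The exact constant for every number of clients

By Theorem 2(a), waiting for everyone is asymptotically optimal when $\nu=2$ and age is unconstrained. For each $N\ge2$, however, a better rule exists. For $x\ge0$, define
$$f_1(x)=(x-1)_+,\qquad f_m(x)=\Big(\mathbb Ef_{m-1}\big(xe^{X/m}\big)-\frac1m\Big)_+\quad(m\ge2), \tag{8}$$
and let $x_m=\max\{x:f_m(x)=0\}$.

The *reverse deadline rule* ends a round at the first report that leaves some number $m\ge1$ of clients outstanding and arrives **before** elapsed time $t_m=\ln(x_m/x_N)$. If there is no such report, it waits for everyone.

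**Theorem 3.** *For $\nu=2$ and every $N$,*
$$\underline C_N(\infty)=\overline C_N(\infty)=Nx_N .$$
*This value is approached by discretizations of the reverse deadline rule. For $N\ge2$, it is strictly smaller than $H_N$.*

**Proof:** *The stopping problem.* For a round with $m$ clients and a finite stopping time $T$, put $c(T)=m-\mathbb EZ_T$. We claim that
$$\sup_T\{x\,c(T)-\mathbb ET\}=f_m(x). \tag{9}$$
Nothing is observed before the first report, which arrives at time $S\sim\mathrm{Exp}(m)$. Given its coins and its past, the PS therefore chooses a time $t\in[0,\infty]$ at which to stop if no report has arrived.

For $m=1$, a finite $t$ gives $c=0$, while $t=\infty$ gives the value $x-1$. This proves (9) for $m=1$.

For $m\ge2$, direct integration gives $\mathbb EZ_{\min\{S,t\}}=m$, also for $t=\infty$. After a first report at time $s$, the remaining problem has $m-1$ clients and parameter $xe^s$. By induction, the best value for a given $t$ is
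$$\int_0^te^{-ms}\big(mf_{m-1}(xe^s)-1\big)\,ds .$$
Since $f_{m-1}$ is nondecreasing, the integrand changes sign at most once, from negative to positive. The maximum is thus at $t=0$ or $t=\infty$, which proves (9).

By induction in (8), $f_m$ is $m$-Lipschitz and vanishes near zero. Waiting for everyone gives $f_m(x)\ge mx-H_m$. Hence $0<x_m<\infty$, and stopping and continuing have the same value at $x=x_m$. It follows that
$$x_N\,c(T)\le\mathbb ET\quad\text{for every }T, \tag{10}$$
with equality for the reverse deadline rule $T^*$. This rule waits for at least one report, so $\mathbb ET^*>0$.

*Lower bound.* Let $\phi(s)=e^U\mathbb 1\{s>U\}$, where $e^{-U}<x_N$. A round of length $T$ contributes at most $v=\mathbb E[Z_U\mathbb 1\{T>U\}]$ to $\mathbb E\sum\phi(X)$.

Define $T'=T$ if $T\le U$, and $T'=\max\{U,W\}$ otherwise. Optional stopping at $\min\{T,U\}$ gives $c(T')=v$. Waiting for $m$ remaining clients takes mean time $H_m\le m$, so $\mathbb ET'\le\mathbb ET+e^{-U}v$. Applying (10) to $T'$ yields
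$$v\le\frac{\mathbb ET}{x_N-e^{-U}} .$$
Sum over rounds and apply Lemma 2, with $\|\phi(X)\|_1=1$. We get $\underline C_N(\infty)\ge N(x_N-e^{-U})$. Now let $U\to\infty$.

*Upper bound.* Let $T_\ell$ be the first multiple $s$ of $1/\ell$ with $1\le m_s<N$ and $s\le t_{m_s}$. If there is none, let $T_\ell=W$. Fix a positive integer $U$ larger than every $t_m$. This schedule is binned, with the grid cells in $(0,U]$ and the interval $(U,\infty)$ as bins.

Let $\pi_\ell=\Pr(T_\ell>U\mid X_k>U)$, where $X_k$ is the latency of client $k$. Fix the other latencies. If the rule waits for client $k$ when $X_k>U$, it also waits for that client when $X_k$ is smaller. The profile is therefore at least $\pi_\ell/\mathbb ET_\ell$. By optional stopping and symmetry,
$$c(T_\ell)=\mathbb E[Z_U\mathbb 1\{T_\ell>U\}]=N\pi_\ell .$$
Lemma 3 gives $\overline C_N(\infty)\le N\,\mathbb ET_\ell/c(T_\ell)$.

Almost surely, $T_\ell\to T^*$ and $Z_{T_\ell}\to Z_{T^*}$. Also $T_\ell\le W$ and $Z_{T_\ell}\le Ne^U$. By dominated convergence and equality in (10), the bound tends to $Nx_N$.

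*Strictness.* For $N\ge2$, put $x=H_N/N<1$. Waiting for everyone has value zero in (9). With positive probability, only one client remains at a time $s$ with $xe^s<1$. Stopping then is strictly better, so $f_N(x)>0$ and $x_N<H_N/N$. ∎

**Remark 4.** The recursion gives $f_2(x)=(x^2-\frac12)_+$ for $x\le1$ and $f_2(x)=2x-\frac32$ for $x\ge1$. Hence $x_2=1/\sqrt2$ and $x_3=(6\sqrt2-3)^{-1/3}$. The minimax constants for two and three clients are $\sqrt2$ and $1.701\ldots$, compared with $1.5$ and $1.833\ldots$ for waiting for everyone. With two clients, the slower one should be abandoned exactly when the faster one reports before time $\frac12\ln2$.

## 7 Conclusion

We have determined the best accuracy compatible with a given client age when latency may depend on the mini-batch. Over all protocols, age can be reduced to $2/\lambda$ at no cost in the leading error term. Below that value, freshness is obtained by cancelling slow jobs, and the error constant grows to order $1/(\lambda A-1)$. With finite variance, synchronous rounds cost a further factor of order between $\ln N$ and $\ln^2N$.

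The results are worst-case, take $\tau\to\infty$ first, and use the known exponential latency law of [1]. Our optimal protocols aggregate many reports per model update and may restart jobs frequently. Charging for restarts preserves the lower bounds, but we have not determined the frontier under such a charge.

## Appendix A: Proof of Lemma 2

We use the following form of the van Trees inequality [19], obtained with a squared cosine prior. Suppose that the likelihood is continuously differentiable in $\theta\in[-\delta,\delta]$, the score has mean zero, and the Fisher information is at most $I$. Then every estimator satisfies
$$\sup_\theta\mathbb E_\theta(\hat\theta-\theta)^2\ge\frac1{I+\pi^2/\delta^2}.$$

Define $a(s)=\phi(s)^{\beta-1/2}/\mathbb E[\phi(X)^\beta]$ where $\phi(s)>0$, and $a(s)=0$ elsewhere. Then
$$\mathbb E\big[a(X)\sqrt{\phi(X)}\big]=1,\qquad\|a(X)\|_\nu=\|\phi(X)\|_\beta^{-1/2}.$$
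The second identity uses $\nu(\beta-\frac12)=\beta$ for finite $\nu$, and is immediate for $\nu=\infty$.

Fix $\epsilon\in(0,1)$ and put $b=(1-\epsilon)\sigma\|\phi(X)\|_\beta^{1/2}$. Choose $\delta>0$ so small that $b\delta\le\min\{\epsilon\sigma,\mu D\}$ and $\delta^2\sup\phi\le\epsilon$. For $|\theta|\le\delta$, define the scalar instance
$$F_k(w)=\frac\mu2\Big(w-\frac{b\theta}\mu\Big)^2,\qquad g=\mu w-b\,a(X)\,\xi,\qquad\Pr(\xi=\pm1\mid X)=\frac{1\pm\theta\sqrt{\phi(X)}}2 .$$
In higher dimension, add noiseless quadratics in the other coordinates. We have $\mathbb Eg=\mu w-b\theta=F_k'(w)$. The noise has $\nu$-norm at most $(1-\epsilon)\sigma+b\delta\le\sigma$, and $|w^*|\le D$. Both assumptions hold.

Let the transcript consist of the coins of the PS, the times and senders of all reports, and the pairs $(X_i,\xi_i)$ of the reported jobs. It determines $\hat w$. Only the laws of the signs depend on $\theta$. The likelihood relative to $\theta=0$ and the score are therefore
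$$\prod_i\Big(1+\theta\xi_i\sqrt{\phi(X_i)}\Big)\qquad\text{and}\qquad\sum_i\frac{\xi_i\sqrt{\phi(X_i)}}{1+\theta\xi_i\sqrt{\phi(X_i)}} .$$

Whether the $i$th report arrives by time $\tau$, and its latency, are known before $\xi_i$ is revealed. The terms of the score are thus bounded martingale differences, with conditional variances $\phi(X_i)/(1-\theta^2\phi(X_i))$. By (1), their expected number is at most $N\tau$. Consequently the score has mean zero, and the Fisher information is at most
$$\frac1{1-\epsilon}\,\mathbb E_\theta\sum\phi(X)\le\frac{(\Lambda+o(1))N\tau}{1-\epsilon}.$$

Apply the van Trees inequality to $\hat\theta=\mu\hat w/b$. The lower limit of (2) is at least $(1-\epsilon)^3\|\phi(X)\|_\beta/\Lambda$. Let $\epsilon\to0$. ∎

## Appendix B: Proof of Lemma 3

Fix $\epsilon\in(0,1)$. Divide $[0,\tau]$ into $K=\lceil\tau^{2/3}\rceil$ epochs of length $B=\tau/K$. The schedule runs without interruption. Cycles that start in epoch $i$ use the model $w_i$, with $w_1=0$.

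Set the quotas $b_j=\lceil(1-\epsilon)Bn_jp_j\rceil$. Among the cycles that start in epoch $i$, let $\bar g_{kj}$ be the average of the first $b_j$ gradients reported by client $k$ with latency in $I_j$. At the end of the epoch, with $\kappa=L/\mu$, update
$$w_{i+1}=w_i-\frac{G_i}{\mu(i+\kappa)},\qquad G_i=\frac1N\sum_k\sum_jp_j\bar g_{kj}.$$
The output is $w_{K+1}$. If any quota is missed, the protocol keeps following the schedule and outputs $0$.

*Missed quotas.* Let $\bar\ell$ be the mean cycle length. The expected number of cycles is $O(\tau)$. By the exponential tail and Chernoff bounds, the following statements hold outside an event of probability $O(\tau e^{-cB})$, where $c>0$ depends only on $\epsilon$ and the schedule.

- No cycle is longer than $\epsilon B/4$.
- For each client and epoch, the first $\lfloor(1-\epsilon/2)B/\bar\ell\rfloor$ cycles last at most $(1-\epsilon/4)B$ in total and fill all of that client's quotas.

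Together these imply that no quota is missed. Failure therefore contributes at most $D^2\,O(\tau e^{-cB})=o(1/\tau)$ to the error, uniformly over instances.

*Variance.* Consider an ideal process in which every epoch has its own infinite i.i.d. supply of cycles, so that all quotas are filled. Let the real protocol use an initial segment of each supply. The two outputs agree when no quota is missed, so it suffices to analyze the ideal process.

Condition on $w_i$, on the coins, and on the bins of all latencies in epoch $i$. Since the schedule is binned, this determines which jobs enter $G_i$. These jobs remain independent, and each has its original law conditioned on its bin. Thus $G_i$ has conditional mean $\nabla F(w_i)$. Its conditional variance is at most
$$\frac1{N^2}\sum_{k,j}\frac{p_j^2}{b_j}\,\mathbb E\big[|g-\nabla F_k(w_i)|^2\,\big|\,X\in I_j\big]\le\frac1{(1-\epsilon)BN^2}\sum_k\mathbb E\,\frac{|g-\nabla F_k(w_i)|^2}{n(X)},$$
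where $(X,g)$ is a job of client $k$ at $w_i$. By Hölder's inequality, this is at most
$$V=\frac{\sigma^2\,\|1/n(X)\|_r}{(1-\epsilon)BN}.$$

*Recursion.* For $0<\eta\le1/L$, the map $w\mapsto w-\eta\nabla F(w)$ is $(1-\eta\mu)$-Lipschitz. Writing $e_i=\mathbb E|w_i-w^*|^2$, we obtain
$$(i+\kappa)^2e_{i+1}\le(i+\kappa-1)^2e_i+V/\mu^2 .$$
Summing over $i$ gives
$$e_{K+1}\le\frac{\kappa^2D^2}{K^2}+\frac V{\mu^2K}=o(1/\tau)+\frac{\sigma^2\,\|1/n(X)\|_r}{(1-\epsilon)\mu^2N\tau}.$$
Letting $\epsilon\to0$ slowly enough as $\tau\to\infty$ proves the lemma. ∎
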